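\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ep}{\epsilon}

\title{Evolutionary games on the lattice: founder control in the planar\\ multitype contact process with density-dependent birth rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
K\"oppl, Lanchier and Mercer introduced a multitype contact process whose birth rates depend on a payoff matrix~$(a_{ij})$. When the natural birth rate~$\lambda$ is supercritical and~$a_{22} \geq 0$, they proved that strategy~2 wins if~$a_{11}$ is below a threshold~$a_-$ and that strategy~1 wins if~$a_{11}$ is above a threshold~$a_+$. We show that, on~$\Z^2$, these thresholds can be separated by an interval in which the winner depends on the initial densities. For every~$\lambda > 0$, there is a nonempty open set of payoff matrices for which each strategy, started from a product measure with density close enough to one, survives and drives the other to extinction exponentially fast. For large~$\lambda$, this happens even when the process is attractive. In our examples, empty sites are refilled quickly, players strongly prefer neighbors of their own type, and~$a_+ - a_- \geq \exp ((a_{21} - a_{22})/8)/50$. The reason is that horizontal interfaces move in favor of strategy~1 while diagonal interfaces move in favor of strategy~2.
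\end{abstract}

\section{Introduction}
\label{sec:intro}

Consider a well-mixed population playing a two-strategy game, with~$a_{ij}$ the payoff of strategy~$i$ against strategy~$j$. When~$a_{11} > a_{21}$ and~$a_{22} > a_{12}$, both pure states of the replicator equation are stable~\cite{HS}, so the initial frequencies decide which strategy takes over. Ecologists call this situation \emph{founder control}.

Since the work of Durrett and Levin~\cite{DL}, founder control has been expected to disappear when the players live on a lattice and interact locally; see~\cite[Case~2]{D09}, and~\cite{NP} for the spatial Lotka--Volterra model. A product measure contains arbitrarily large patches of each type, so the outcome should depend only on the direction in which the boundary of a large patch moves. Outside a critical surface in parameter space, the same type should then win from all positive densities. This picture is supported by theorems for rapid stirring~\cite{DN} and for weak selection~\cite{CDP, D14}, two limits in which the interface is governed by an isotropic reaction-diffusion equation.

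The heuristic presumes that the sign of the speed of an interface does not depend on its orientation. It is known that orientation-dependent speeds can make two phases stable on an open set of parameters. The classical example is Toom's north-east-center rule~\cite{Toom, BG}, which singles out a direction of the lattice. For a rule with all the symmetries of the square lattice, the quadratic contact process, Liu, Guo and Evans~\cite{LGE} observed the effect in simulations. Bessonov and Durrett~\cite{BD} related directional speeds to the critical values of a long-range quadratic contact process. The mechanism we use comes from these works.

We prove that this mechanism produces founder control in the evolutionary game of K\"oppl, Lanchier and Mercer~\cite{KLM}, which is built on Neuhauser's multitype contact process~\cite{N92}. Births are between nearest neighbors, the rates have all the symmetries of~$\Z^2$, and every player gives birth onto every adjacent empty site at a positive rate. We are not aware of an earlier proof of founder control on an open set of parameters for a competition model with these features. The example also gives a lower bound on the gap between the two takeover thresholds of~\cite{KLM}.

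\section{Model description and main results}
\label{sec:results}

We work in dimension two throughout. The state at time~$t$ is a configuration~$\xi_t : \Z^2 \to \{0, 1, 2\}$, where~0 stands for an empty site. Let~$f_j (x, \xi)$ be the fraction of the four neighbors of~$x$ that have type~$j$. A type~$i$ player at~$x$ has fitness
$$ \Phi (x, \xi) = \lambda \exp (a_{i1} f_1 (x, \xi) + a_{i2} f_2 (x, \xi)). $$
Players die at rate one, and an empty site~$x$ receives a type~$i$ player at rate
$$ b_i (x, \xi) = \frac{1}{4} \sum_{y \sim x} \Phi (y, \xi) \,\ind \{\xi (y) = i\}. $$
A strategy wins if its density stays bounded away from zero while that of the other tends to zero. We say that it \emph{always wins} if it wins from every translation-invariant product measure in which both strategies have positive density. With~$\lambda, a_{12}, a_{21}, a_{22}$ fixed, let
\begin{align*}
a_- &= \sup \{a : \text{the 2s always win for every } a_{11} < a\}, \\
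a_+ &= \inf \{a : \text{the 1s always win for every } a_{11} > a\}.
\end{align*}
Theorems~1 and~2 of~\cite{KLM} state that both thresholds are finite when~$a_{22} \geq 0$ and~$\lambda$ exceeds the critical value~$\lambda_c$ of the contact process. A coexistence phase could separate them when players benefit from the opposite type. In contrast, when
\begin{equation}
\label{eq:attractive}
a_{11}, a_{22} > 0 > a_{12}, a_{21},
\end{equation}
players are helped by their own type and harmed by the other, and the process is attractive for the order~$2 < 0 < 1$. Here the Durrett--Levin heuristic suggests that the two theorems can be improved to~$a_- = a_+$. We show that they cannot.

Letting~$j = 3 - i$, we say that strategy~$i$ \emph{resists invasion} if the following two properties hold.
\begin{itemize}
\item There are~$u_*, c, C > 0$ such that, if the variables~$\xi_0 (x)$ are independent and~$P (\xi_0 (x) \neq i) \leq u_*$ for all~$x$, then
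$$ P (\xi_t (x) = j) \leq C e^{-ct} \quad \text{and} \quad P (\xi_t (x) = i) \geq c \quad \text{for all } x \text{ and } t. $$
\item If~$\xi_0 (x) = i$ for all but finitely many~$x$, then type~$j$ almost surely disappears in finite time.
\end{itemize}
Our conditions are expressed in terms of
$$ \theta = \frac{3 (a_{11} - a_{22})}{4}, \qquad \ep_1 = \exp \Big(\frac{a_{12} - a_{11}}{4}\Big), \qquad \ep_2 = \exp \Big(\frac{a_{21} - a_{22}}{4}\Big). $$
Thus~$\theta$ measures the advantage of a~1 among~1s over a~2 among~2s, and~$\ep_i$ is the factor by which the fitness of a type~$i$ player changes when a neighbor of its own type is replaced by an opponent. We also need the least fitness of a player that has both an occupied and an empty neighbor,
$$ \Phi_* = \lambda \min \big\{\exp ((a_{i1} n_1 + a_{i2} n_2)/4) : i \in \{1, 2\}, \ n_1, n_2 \in \N, \ 1 \leq n_1 + n_2 \leq 3 \big\}, $$
where~$\N = \{0, 1, \ldots\}$. The first theorem shows that the~2s can hold their ground even when~$\theta > 0$, provided they tolerate opponents much better than the~1s do.

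\begin{theorem}
\label{th:diagonal}
For every sufficiently small~$s > 0$, there are~$\delta (s) > 0$ and~$R (s) < \infty$ such that the~2s resist invasion whenever
$$ \theta \leq s^{1/2}/64, \qquad s \leq \ep_2 \leq 1, \qquad \ep_1 \leq \delta (s), \qquad \Phi_* \geq R (s). $$
\end{theorem}

The proof follows a diagonal interface. The first diagonal of~1s behaves like a one-dimensional voter model with a bias of order~$\theta$ and a spontaneous loss rate of order~$\ep_2$. It dies out when~$\ep_2$ is large compared with~$\theta^2$. The second theorem shows that a much smaller value of~$\theta$ protects the~1s.

\begin{theorem}
\label{th:axis}
For every sufficiently small~$s > 0$, there is~$R (s) < \infty$ such that the~1s resist invasion whenever
$$ \theta \geq 2 s^{5/9}, \qquad \ep_2 \leq 2s, \qquad \ep_1 \leq 1, \qquad \Phi_* \geq R (s). $$
\end{theorem}

This time the proof follows a horizontal interface. Such an interface is rough, so the bias acts at a positive fraction of its sites. Since~$5/9 > 1/2$, the two parameter regions overlap. To state the consequence, take~$\delta (s) \leq s$ and the same~$R (s)$ in both theorems. Fix~$s_0 > 0$ such that, for all~$s < s_0$, both theorems apply and~$(8/3) s^{5/9} \leq (1/48 - 1/50) s^{1/2}$.

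\begin{theorem}
\label{th:gap}
For every~$\lambda > 0$, both strategies resist invasion on a nonempty open set of payoff matrices. For all large~$\lambda$, this set can be chosen inside the region~\eqref{eq:attractive}. Moreover, if~$0 < s < s_0$ and
\begin{equation}
\label{eq:gap-assumption}
a_{21} = a_{22} + 4 \log s, \qquad a_{12} \leq a_{22} + 4 \log \delta (s), \qquad \lambda \exp ((a_{12} \wedge 3 a_{12})/4) \geq R (s),
\end{equation}
then both strategies resist invasion whenever~$(8/3) s^{5/9} \leq a_{11} - a_{22} \leq s^{1/2}/48$, and therefore
$$ a_+ - a_- \geq \frac{1}{50} \exp \Big(\frac{a_{21} - a_{22}}{8}\Big). $$
\end{theorem}

\begin{proof}
The conditions~$2 s^{5/9} < \theta < s^{1/2}/64$, $s < \ep_2 < 2s$ and~$\ep_1 < \delta (s)$ define a nonempty open set of matrices, which is invariant under adding a constant to all four payoffs. For fixed~$\lambda$, a large constant gives~$\Phi_* > R (s)$. Alternatively, choosing the constant so that~$a_{22}$ is small and positive gives~\eqref{eq:attractive}, and then~$\Phi_* > R (s)$ for all large~$\lambda$.

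Under~\eqref{eq:gap-assumption} and for~$a_{11} \geq a_{22}$, the smallest payoff is~$a_{12}$, so~$\Phi_* \geq R (s)$. Also~$\ep_2 = s$ and~$\ep_1 \leq \delta (s)$. Both theorems apply on the stated interval, so neither strategy always wins there, and the interval is contained in~$[a_-, a_+]$.
\end{proof}

For every~$\lambda > \lambda_c$, conditions~\eqref{eq:gap-assumption} can be met with~$a_{22} \geq 0$, which is the setting where~\cite{KLM} gives both thresholds. We do not determine the exact size of the gap or the outcome from intermediate densities, and we make no claim in other dimensions. Section~\ref{sec:graphical} reduces Theorems~\ref{th:diagonal} and~\ref{th:axis} to the growth of a strip, and Sections~\ref{sec:diagonal} and~\ref{sec:axis} prove that growth.

\section{Graphical representation}
\label{sec:graphical}

Let~$\bar \Phi = \lambda \exp (0 \vee a_{11} \vee a_{12} \vee a_{21} \vee a_{22})$. Each site carries the following independent objects:
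\begin{itemize}
\item death marks at rate one, each with a label~$U$ uniform on~$[0, 1]$, and one more such label at time zero;
\item birth marks at rate~$\bar \Phi$, each with a label~$V$ uniform on~$[0, \bar \Phi]$.
\end{itemize}
A death mark empties its site. A birth mark at an empty site fills it if~$V \leq b_1 + b_2$. The new player has type~1 if the most recent label~$U$ at that site satisfies~$U \leq b_1/(b_1 + b_2)$, and type~2 otherwise. Each label~$U$ is read at most once, so this constructs the process~$\xi_t$. Call a birth mark \emph{sure} if~$V \leq \Phi_*/4$. Sure marks occur at rate~$\Phi_*/4$, and fill any empty site next to a player that has an occupied neighbor.

When~$\Phi_*$ is large, a death is followed almost at once by a birth, which leads to a variant of the death-birth process of~\cite{OHLN}. For~$\eta : \Z^2 \to \{1, 2\}$ and~$y \sim x$, let~$k (x, y)$ be the number of neighbors~$z \neq x$ of~$y$ with~$\eta (z) \neq \eta (y)$, and set
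\begin{equation}
\label{eq:rho}
W_1 = e^{\theta} \sum_{y \sim x : \,\eta (y) = 1} \ep_1^{k (x, y)}, \qquad
W_2 = \sum_{y \sim x : \,\eta (y) = 2} \ep_2^{k (x, y)}, \qquad
\rho (x, \eta) = \frac{W_1}{W_1 + W_2}.
\end{equation}
If~$x$ is the only empty site within graph distance two of~$x$, a type~$i$ neighbor~$y$ has fitness~$\lambda e^{3 a_{ii}/4} \ep_i^{k (x, y)}$, so~$b_1/(b_1 + b_2) = \rho$. In the \emph{death-birth process}, a death mark at~$x$ gives this site type~1 if~$U \leq \rho (x, \eta)$ and type~2 otherwise.

From now on,~$\ep_1, \ep_2 \leq 1$. Then~$\rho$ is nondecreasing in the set of~1s, in~$\theta$ and in~$\ep_1$, and nonincreasing in~$\ep_2$. With the marks fixed, the death-birth process is therefore monotone in its initial state and in these three parameters.

Fix~$\sigma \in \{0, 1\}$, positive integers~$w, g$, an integer~$K \geq 2$ and a time~$T$. The \emph{column} of a site~$x$ is~$x_1$ and its \emph{level} is~$\ell (x) = \sigma x_1 + x_2$, so levels are horizontal when~$\sigma = 0$ and diagonal when~$\sigma = 1$. For~$z \in \Z^2$, define
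$$ B_z = \{x : \lfloor x_1/w \rfloor = z_1, \ \lfloor \ell (x)/g \rfloor = z_2\} \quad \text{and} \quad \Lambda_k = \bigcup_{\|z\|_\infty \leq k} B_z. $$
The blocks~$B_z$ are translates of one another, and adjacent sites lie in blocks whose indices are at sup-distance at most one.

The \emph{cylinder process} for strategy~$i$ is the death-birth process on the quotient of~$\Z^2$ by the translation~$(3w, -3 \sigma w)$, in which only the levels in~$[-Kg, (K + 1) g)$ are updated. It starts with type~$i$ on the levels in~$[-g, 2g)$ and type~$j = 3 - i$ elsewhere. Let~$E_i$ be the event that
\begin{itemize}
\item all the sites of~$B_0$ have type~$i$ throughout~$[0, T]$, and
\item all the sites of the five blocks~$B_{(0, m)}$, $|m| \leq 2$, have type~$i$ at time~$T$.
\end{itemize}

\begin{proposition}
\label{prop:block}
For each~$K \geq 2$, there are~$\gamma_K > 0$ and~$T_K < \infty$ with the following property. If~$T \geq T_K$, $g \leq T$, $w \geq 100 T$, and~$P (E_i) \geq 1 - \gamma_K$ for the cylinder process, then strategy~$i$ resists invasion as soon as~$\Phi_* \geq R$, where~$R$ depends only on~$K, \sigma, w, g, T$.
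\end{proposition}

The proof uses two known results.
\begin{itemize}
\item Liggett, Schonmann and Stacey~\cite{LSS}: for all~$k$ and~$\gamma > 0$, there is~$\gamma' > 0$ such that every~$k$-dependent $\{0, 1\}$-valued field on~$\Z^3$ with all marginals at least~$1 - \gamma'$ dominates independent Bernoulli variables with mean~$1 - \gamma$.
\item Hartarsky and Toninelli~\cite[Corollary~9.5]{HT}, refining Toom's stability theorem: consider a monotone $\{0, 1\}$-valued cellular automaton that erases every finite set of zeros in finite time. After each step, set each site to zero independently with probability~$\gamma$, and start from the upper invariant measure. If~$\gamma > 0$ is small enough, the probability that the origin lies in a connected space-time set of zeros of diameter at least~$n$ is at most~$C e^{-cn}$. Here points at sup-distance one are adjacent. In particular, the upper invariant measure has a positive density of ones.
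\end{itemize}

\begin{proof}[Proof of Proposition~\ref{prop:block}]
We use the monotone automaton on~$\Z^2$ given by
$$ (\varphi Y)(z) = \max_{m = \pm 1} \ \min_{l \in \{-1, 0, 1\}} Y (z + (l, m)). $$
If the zeros of~$Y$ lie in rows~$m_1, \ldots, m_2$, those of~$\varphi Y$ lie in rows~$m_1 + 1, \ldots, m_2 - 1$, so finite sets of zeros are erased. Take~$\gamma$ from the second result above, then~$\gamma'$ from the first with~$k = 2K + 4$, and let~$\gamma_K = \gamma'/4$.

\medskip
\noindent \emph{Step 1: from the cylinder to a box.}
Let~$\eta_t$ be the death-birth process on~$\Z^2$ in which only~$\Lambda_K$ is updated, started with type~$i$ on~$\Lambda_1$ and type~$j$ elsewhere. Let~$E_i'$ be the event~$E_i$ for this process. Run the cylinder process with the marks of the columns in~$[-w, 2w)$.

A disagreement between the two processes in the columns~$[0, w)$ requires a time-ordered sequence of~$n = \lceil w/2 \rceil$ death marks, each within distance two of the previous one. The sequence starts at an updated site in one of the four outermost columns of~$[-w, 2w)$. The probability of such a sequence by time~$T$ is at most
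$$ 4 (2K + 1) g \,\frac{(13 T)^n}{n!} \leq 4 (2K + 1) T \Big(\frac{13 e}{50}\Big)^{50 T}. $$
Since~$13 e < 50$, we get~$P (E_i') \geq 1 - 2 \gamma_K$ when~$T_K$ is large.

\medskip
\noindent \emph{Step 2: the empty sites.}
The set~$\Lambda = \Lambda_{K + 2}$ is connected and contains all the sites within distance two of~$\Lambda_K$. Its death marks cut~$[0, T]$ into finitely many intervals. Let~$F$ be the event that each of these intervals can be split into~$|\Lambda|$ subintervals, each containing a sure mark at every site of~$\Lambda$. The sure marks are independent of the death marks, so~$P (F) \geq 1 - \gamma_K$ when~$\Phi_* \geq R$ with~$R$ large.

Suppose that~$E_i' \cap F$ occurs and that~$\xi_0 = i$ on~$\Lambda_1$. The first interval starts with two adjacent players in~$\Lambda$. Their occupied component in~$\Lambda$ gains a site in each subinterval until~$\Lambda$ is full. In each later interval, a single site of~$\Lambda$ is emptied and then refilled. If this site is in~$\Lambda_K$, its new type is given by the death-birth rule, with the same label as in~$\eta$. By monotonicity, at the end of each interval,~$\xi$ has type~$i$ wherever~$\eta$ does. Every player born in~$\Lambda$ is still alive at the end of the interval of its birth, hence
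\begin{equation}
\label{eq:block}
\xi_t \neq j \ \text{on } B_0 \text{ for all } t \leq T, \qquad \xi_T = i \ \text{on } B_{(0, m)} \text{ for } |m| \leq 2.
\end{equation}
This holds whatever the state of~$\xi_0$ outside~$\Lambda_1$.

\medskip
\noindent \emph{Step 3: comparison with the automaton.}
For~$(z, n) \in \Z^2 \times \N$, let~$\omega (z, n)$ be the indicator of the translate of~$E_i' \cap F$ to block~$B_z$ and time~$nT$. When~$n = 0$, require in addition that~$\xi_0 = i$ on the nine blocks centered at~$B_z$. Let~$u_* = \gamma_K/(9wg)$ and start from independent states with~$P (\xi_0 (x) \neq i) \leq u_*$. Then~$\omega$ is $(2K + 4)$-dependent, with marginals at least~$1 - \gamma'$. Define
$$ Y_0 (z) = \omega (z, 0) \quad \text{and} \quad Y_{n + 1} (z) = \omega (z, n + 1) \,(\varphi Y_n)(z). $$
This field is increasing in~$\omega$, so it dominates the stationary automaton with noise~$\gamma$.

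By~\eqref{eq:block} and induction,~$Y_n (z) = 1$ implies that~$\xi_{nT} = i$ on the nine blocks centered at~$B_z$, and then that~$B_z \times [nT, (n + 1) T]$ contains no type~$j$ player. The ancestral line of a type~$j$ player therefore traces a connected set of zeros of~$Y$ that reaches time zero. For~$x \in B_z$ and~$n = \lfloor t/T \rfloor$, it follows that
$$ P (\xi_t (x) = j) \leq \sum_{z' \in \Z^2} C \exp \big(-c \,(n \vee \|z' - z\|_\infty)\big) \leq C' e^{-c' t}. $$
Requiring no death mark at~$x$ during~$[nT, t]$ gives~$P (\xi_t (x) = i) \geq e^{-T} P (Y_{n - 1} (z) = 1)$ for~$n \geq 1$, which is bounded away from zero. For~$n = 0$, the bound is~$e^{-T} (1 - u_*)$.

Finally, a configuration that differs from~$i$ only on a finite set has positive probability under an admissible product measure that equals~$i$ outside that set. Under this measure, type~$j$ starts in finitely many blocks, and the corresponding clusters of zeros are almost surely finite. So type~$j$ disappears in finite time.
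\end{proof}

\section{Proof of Theorem~\ref{th:diagonal}}
\label{sec:diagonal}

We apply Proposition~\ref{prop:block} to strategy~2 with~$\sigma = 1$, $g = 1$, $K = 2$ and~$w = \lceil 100 T \rceil$. By monotonicity of the cylinder process, it suffices to bound~$P (E_2)$ when~$\theta = s^{1/2}/64$ and~$\ep_2 = s$. We first take~$\ep_1 = 0$, with the conventions that~$0^0 = 1$ and that~$\rho = 1$ at a site with no type~2 neighbor. With these conventions,~$\rho$ is continuous at~$\ep_1 = 0$.

The levels~$-1, 0, 1$ keep type~2 forever. Indeed, each of their sites has a type~2 neighbor, so~$W_2 > 0$. Any type~1 neighbor lies on level~$\pm 2$ and has a second neighbor on level~$\pm 1$, so~$W_1 = 0$. The levels above~2 are not updated and keep type~1.

Let~$\zeta_t (n)$ be the indicator that the site~$(n, 2 - n)$ has type~1, where~$n \in \Z/3w\Z$. Consecutive sites of level~2 share one neighbor on level~1 and one on level~3. Hence, by~\eqref{eq:rho}, a death mark at~$n$ sets~$\zeta (n)$ to one with probability
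$$ \rho_m = \frac{m e^{\theta}}{m e^{\theta} + (2 - m) + ms}, \quad \text{where} \quad m = \zeta (n - 1) + \zeta (n + 1). $$

\begin{lemma}
\label{lem:layer}
If~$s$ is small and~$w > s^{-1/2}$, then~$P (\zeta_t (0) = 1) \leq e^{-st/8}$ for all~$t \geq 0$.
\end{lemma}

\begin{proof}
Write
$$ \rho_m = \frac{m}{2} - \frac{\kappa m}{2} + \beta \,\ind \{m = 1\}, \quad \text{where} \quad \kappa = 1 - \rho_2 \quad \text{and} \quad \beta = \rho_1 - \frac{\rho_2}{2}. $$
We have~$\kappa = s/(e^{\theta} + s)$ and~$\rho_2/2 \leq \rho_1 \leq 1/2 + \theta/4$. So, for small~$s$,
$$ s/2 \leq \kappa \leq s \quad \text{and} \quad 0 \leq \beta \leq \theta/4 + s/2 \leq s^{1/2}/128. $$
Let~$u = P (\zeta_t (0) = 1)$ and~$v_n = P (\zeta_t (0) = 1, \zeta_t (n) = 0)$, so that~$v_0 = 0$ and~$v_n \leq u$. The process starts from all ones and is translation invariant, which gives~$P (\zeta_t (0) \neq \zeta_t (1)) = 2 v_1$ and~$P (m = 1) \leq 4 v_1$. With~$r = \lfloor s^{-1/2} \rfloor$, considering the updates at~0 and at~$n$ yields
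\begin{align*}
u' &\leq - \kappa u + 4 \beta v_1, \\
v_n' &\leq v_{n + 1} + v_{n - 1} - 2 v_n + 4 \beta v_1 + \kappa u \qquad \text{for } 1 \leq n < r.
\end{align*}
Let~$S = \sum_{n = 1}^{r - 1} (r - n) v_n$. Summing by parts and using~$\beta r \leq 1/128$ and~$\kappa r^2 \leq 1$, we get
$$ S' \leq v_r - r v_1 + \frac{r^2}{2} (4 \beta v_1 + \kappa u) \leq 2u - \frac{r v_1}{2}. $$
Since~$1/r \leq 2 s^{1/2}$, the function~$Z = u + 8 \beta S/r$ satisfies
$$ Z' \leq (- \kappa + 16 \beta/r) \,u \leq - su/4. $$
Also~$S \leq r^2 u/2$, so~$u \leq Z \leq 2u$. Therefore~$Z' \leq -sZ/8$, and~$Z (0) = 1$ gives the result.
\end{proof}

By the symmetry~$x \mapsto -x$, the same bound holds on level~$-2$. Hence~$P (E_2) \geq 1 - 2w e^{-sT/8}$, and we fix~$T \geq T_2$ so large that this exceeds~$1 - \gamma_2/2$. The cylinder process has finitely many updated sites and its rates are continuous in~$\ep_1$. So there is~$\delta (s) \in (0, 1)$ such that~$P (E_2) \geq 1 - \gamma_2$ for all~$\ep_1 \leq \delta (s)$. The block dimensions depend only on~$s$, and Theorem~\ref{th:diagonal} follows from Proposition~\ref{prop:block}.

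\section{Proof of Theorem~\ref{th:axis}}
\label{sec:axis}

We now apply Proposition~\ref{prop:block} to strategy~1 with~$\sigma = 0$. Let~$L$ be the largest multiple of four such that~$L^{-12/5} \geq 2s$. For small~$s$ we have~$L^{-4/3} \leq 2 s^{5/9}$. By monotonicity of the cylinder process, it suffices to bound~$P (E_1)$, uniformly in~$\ep_1 \leq 1$, when
$$ \theta = L^{-4/3} \quad \text{and} \quad \ep_2 = \ep = L^{-12/5}. $$
Set~$M = \theta L^2 = L^{2/3}$. An event holds \emph{with overwhelming probability} if the probability of its complement tends to zero faster than every power of~$L$.

We compare the interface with height functions in overlapping windows of length~$L$. Up to logarithmic factors, in time~$L^2$ the bias lifts the middle of a window by~$L^{2/3}$, the fluctuations are of order~$L^{1/2}$, and the updates due to~$\ep$ cost at most~$\ep L^3 = L^{3/5}$.

\subsection*{The height process}

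Let~$\Omega$ be the set of functions~$h : \{0, \ldots, L\} \to \Z$ with~$h (0) = h (L) = 0$ and~$|h (k + 1) - h (k)| \leq 1$. Call~$J = [L/4, 3L/4] \cap \Z$ the \emph{middle half}. For~$\vartheta \geq 0$, let~$\pi_{\vartheta}$ be the probability measure on~$\Omega$ proportional to~$\exp (\vartheta \sum_k h (k))$.

In the \emph{height process}~$h_t$, each interior coordinate attempts to increase by one at rate~$p = e^{\theta}/(1 + e^{\theta})$ and to decrease by one at rate~$1 - p$. Moves that leave~$\Omega$ are suppressed. This is the restricted solid-on-solid model of Kim and Kosterlitz~\cite{KK}, with evaporation and pinned ends. It is irreducible and reversible with respect to~$\pi_{\theta}$, and two ordered copies driven by the same attempts remain ordered.

We first study a simpler chain. At step~$n \geq 1$, the \emph{alternating chain} with parameter~$\vartheta$ resamples the interior coordinates of the same parity as~$n$ from their conditional law under~$\pi_{\vartheta}$. As in Wilson's analysis of lattice paths~\cite{Wilson}, the advantage is that the unbiased mean solves a discrete heat equation. Let~$N = 2 \lceil L^2 \log^2 L \rceil$.

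\begin{lemma}
\label{lem:alternating}
There is an absolute constant~$c_0 \in (0, 1)$ such that the following holds for each fixed~$\alpha \in (0, 1]$. Let~$\vartheta \in \{\alpha \theta, \theta\}$ and start the alternating chain~$h^{(n)}$ with parameter~$\vartheta$ from~$\pi_{\alpha \theta}$. Then, with overwhelming probability,
$$ h^{(N)} \leq \vartheta L^2 \ \text{everywhere} \quad \text{and} \quad h^{(N)} \geq c_0 \vartheta L^2 \ \text{on } J. $$
\end{lemma}

\begin{proof}
Given its neighbors,~$h (k)$ can take one, two or three values, placed symmetrically about the average of the neighbors. Call~$k$ \emph{free} if there are at least two values, that is, if~$|h (k + 1) - h (k - 1)| \leq 1$. An update at step~$n$ can be written as
$$ h^{(n)} (k) = \frac{h^{(n - 1)} (k - 1) + h^{(n - 1)} (k + 1)}{2} + d_{n, k} + \chi_{n, k}, $$
where~$d_{n, k}$ is determined by~$h^{(n - 1)}$, and the~$\chi_{n, k}$, listed in lexicographic order, are martingale differences bounded by~2. The derivative in~$\vartheta$ of the conditional mean is the conditional variance. This variance is at most one, and at a free coordinate with~$\vartheta = 0$ it is~$1/4$ or~$2/3$. So~$0 \leq d_{n, k} \leq \vartheta$, and for large~$L$ we have~$d_{n, k} \geq \vartheta/5$ when~$k$ is free.

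Let~$Q_m$ be the $m$-step kernel of simple random walk killed at~0 and~$L$. Fix an interior~$k$, and let~$n \in \{N - 1, N\}$ have the parity of~$k$. Iterating the update gives
\begin{equation}
\label{eq:heat}
h^{(N)} (k) = \sum_l Q_n (k, l) \,h^{(0)} (l) + \sum_{m < n} \sum_l Q_m (k, l) \,\chi_{n - m, l} + \sum_{m < n} \sum_l Q_m (k, l) \,d_{n - m, l}.
\end{equation}
The mean lifetime of the walk is at most~$L^2/4$, so the first term is at most~$L \,2^{- \lfloor n/L^2 \rfloor} \leq 1$ in absolute value. For the second term, note that
$$ \sum_m \sum_l Q_m (k, l)^2 = \sum_m Q_{2m} (k, k) = \frac{2k (L - k)}{L} \leq \frac{L}{2}. $$
By Azuma's inequality, this term exceeds~$L^{3/5}$ in absolute value with probability at most~$2 \exp (- L^{1/5}/4)$. The third term lies in~$[0, \vartheta L^2/4]$. Since~$\vartheta L^2 \geq \alpha L^{2/3}$, the upper bound follows.

For the lower bound, let~$A$ be the set of~$h$ such that, for one of the two parities, fewer than~$L/10$ coordinates of that parity in~$J$ are free. If the increments of~$h$ were independent and uniform on~$\{-1, 0, 1\}$, the coordinates of a given parity would be free independently with probability~$7/9$, and~$J$ contains at least~$L/4$ of them. The measure~$\pi_0$ is this law conditioned on~$h (L) = 0$, an event of probability at least~$1/(L + 1)$. Chernoff's bound gives~$\pi_0 (A) \leq e^{-cL}$ for large~$L$.

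Since~$|\sum_k h (k)| \leq L^2/4$, any two measures~$\pi_{\vartheta'}$ with parameters in~$[0, \theta]$ differ by a factor of at most~$e^{M/2}$. The chain preserves~$\pi_{\vartheta}$, so at every step~$m$,
$$ P (h^{(m)} \in A) \leq e^{M/2} \pi_{\vartheta} (A) \leq e^{M} \pi_0 (A) \leq e^{M - cL}. $$
Thus, with overwhelming probability, the chain avoids~$A$ up to step~$N$. We now use the standard bound~$Q_m (k, l) \geq c_1/L$, valid for~$k, l \in J$, $L^2 \leq m \leq 2L^2$ and~$l \equiv k + m \pmod 2$, with an absolute constant~$c_1 \in (0, 1)$. For~$k \in J$, the third term in~\eqref{eq:heat} is at least
$$ L^2 \cdot \frac{L}{10} \cdot \frac{c_1}{L} \cdot \frac{\vartheta}{5} = \frac{c_1 \vartheta L^2}{50}. $$
The lemma holds with~$c_0 = c_1/100$.
\end{proof}

To return to the height process, we use the censoring inequality of Peres and Winkler~\cite{PW}; see also~\cite{FK}. Our updates are not heat-bath updates, so we include the short proof. A \emph{censored} process is one in which each coordinate is frozen during finitely many deterministic time intervals.

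\begin{lemma}
\label{lem:censor}
Start the height process and a censored process from~$\pi_{\alpha \theta}$, where~$0 < \alpha \leq 1$. At each time~$t$, the censored process is stochastically smaller.
\end{lemma}

\begin{proof}
Let~$f_{\tau}$ be the density with respect to~$\pi_{\theta}$ of the censored process at time~$\tau$. The function~$f_0$ is proportional to~$\exp (- (1 - \alpha) \theta \sum_k h (k))$, so it is nonincreasing. With any set of coordinates frozen, the dynamics is monotone and reversible for~$\pi_{\theta}$, so every~$f_{\tau}$ is nonincreasing.

Let~$G$ be nondecreasing and let~$G_{\tau} (h) = E_h \,G (h_{t - \tau})$ for the uncensored process. This function is also nondecreasing. Write~$h^k$ for~$h$ raised by one at~$k$. By reversibility, except at finitely many times,
$$ \frac{d}{d \tau} \pi_{\theta} (f_{\tau} G_{\tau}) = p \sum_{k \text{ frozen}} \ \sum_{h : \,h, h^k \in \Omega} \pi_{\theta} (h) \,(f_{\tau} (h^k) - f_{\tau} (h)) \,(G_{\tau} (h^k) - G_{\tau} (h)) \leq 0. $$
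Hence~$\pi_{\theta} (f_t G) \leq \pi_{\theta} (f_0 G_0)$, which is the claim.
\end{proof}

From now on,~$\alpha = c_0/4$ and~$T = N \log^2 L$.

\begin{lemma}
\label{lem:height}
Start the height process from~$\pi_{\alpha \theta}$. With overwhelming probability,
\begin{enumerate}
\item[(a)] $h_0 \leq \alpha M$ everywhere;
\item[(b)] for all~$t \leq T$, we have~$h_t \leq M$ everywhere and~$h_t \geq c_0 \alpha M$ on~$J$;
\item[(c)] $h_T \geq 4 \alpha M$ on~$J$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:alternating} to the stationary alternating chains. With overwhelming probability, a sample of~$\pi_{\alpha \theta}$ is at most~$\alpha M$ everywhere and at least~$c_0 \alpha M$ on~$J$, and a sample of~$\pi_{\theta}$ is at most~$M$. This proves~(a).

Freezing every coordinate in Lemma~\ref{lem:censor} shows that the law of~$h_t$ dominates~$\pi_{\alpha \theta}$. Letting~$t \to \infty$ shows that~$\pi_{\theta}$ dominates~$\pi_{\alpha \theta}$, so by monotonicity it also dominates the law of~$h_t$. The bounds in~(b) therefore hold with overwhelming probability at each fixed time, uniformly in that time. The total jump rate is at most~$L$, so on entering a set~$A$ the process stays there for time~$1/L$ with probability at least~$1/e$. Thus
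$$ P (h_t \in A \text{ for some } t \leq T) \leq eL \int_0^{T + 1} P (h_t \in A) \,dt, $$
which gives~(b).

For~(c), cut~$[0, T]$ into~$N$ intervals of length~$\log^2 L$, and in the~$n$th interval freeze the coordinates whose parity differs from that of~$n$. The other coordinates then evolve independently, as birth and death chains on at most three points with rates in~$[1/3, 2/3]$. Their stationary laws are the conditional laws under~$\pi_{\theta}$. Observed at the ends of the intervals, the censored process can therefore be coupled to agree with the alternating chain with parameter~$\theta$, except with probability~$CNL \exp (- c \log^2 L)$. Since~$c_0 = 4 \alpha$, Lemmas~\ref{lem:alternating} and~\ref{lem:censor} give~(c).
\end{proof}

\subsection*{Coupling with the cylinder process}

Let~$g = \lceil \alpha M \rceil$ and~$K = \lceil 1/\alpha \rceil$, and let~$w$ be the smallest multiple of~$L$ that is at least~$100 T$. Note that~$K$ is an absolute constant. Cover the~$3w$ columns of the cylinder by the windows~$[nL/2, nL/2 + L]$. Every column is in the middle half of some window.

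Each window carries a height process~$h_t$, started from~$\pi_{\alpha \theta}$ independently of the marks, and a counter~$D_t$, started from zero. We index~$h_t$ by the columns of the window and define its \emph{barrier} by
$$ H_t (k) = g - 1 + h_t (k) - D_t. $$
Both~$h_t$ and~$D_t$ are driven by the death marks of the cylinder, including those on levels that the cylinder process does not update. In each interior column~$k$ of the window, the rules are as follows.
\begin{itemize}
\item A mark at~$(k, H_{t-} (k) + 1)$ with~$U \leq p$ is an attempt to increase~$h (k)$.
\item A mark at~$(k, H_{t-} (k))$ with~$U > p$ is an attempt to decrease~$h (k)$.
\item A mark at either of these two sites with~$U \in (p - 3 \ep, p] \cup (1 - 3 \ep, 1]$ is an \emph{error}. In addition to its effect on~$h$, it increases~$D$ by one.
\end{itemize}
The watched sites are determined by the past, so~$h_t$ has the law of the height process and~$D_t$ is a Poisson process of rate~$12 \ep (L - 1)$. No independence between them, or between windows, will be needed. The mean of~$D_T$ is~$O (L^{3/5} \log^4 L)$, so~$D_T \leq L^{5/8}$ with overwhelming probability.

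We call these the upper barriers, and construct lower barriers in the same way after the reflection~$x_2 \mapsto g - 1 - x_2$. Let~$\mathcal{G}$ be the event that, for all the barriers, the conclusions of Lemma~\ref{lem:height} hold and~$D_T \leq L^{5/8}$. There are polynomially many barriers, so~$P (\mathcal{G}) \to 1$. Since~$L^{5/8} = o (M)$, for large~$L$ each upper barrier satisfies on~$\mathcal{G}$, for all~$t \leq T$,
\begin{equation}
\label{eq:barrier}
\begin{array}{lll}
H_0 < 2g & \text{and} \quad H_t < (K + 1) g & \text{on its window}, \\[3pt]
H_t \geq g - 1 & \text{and} \quad H_T \geq 3g - 1 & \text{on its middle half}.
\end{array}
\end{equation}

Let~$\Gamma_t$ be the set of sites that lie, in their column, between the lowest lower barrier and the highest upper barrier, both included. On~$\mathcal{G}$, by~\eqref{eq:barrier} and its mirror image,~$\Gamma_t$ consists of updated sites and contains the levels in~$[0, g)$. Moreover,~$\Gamma_0$ is contained in the initial strip of~1s and~$\Gamma_T$ contains the levels in~$[-2g, 3g)$.

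\begin{lemma}
\label{lem:coupling}
For large~$L$, on~$\mathcal{G}$, all the sites of~$\Gamma_t$ have type~1 in the cylinder process for all~$t \leq T$.
\end{lemma}

\begin{proof}
We use induction over the finitely many marks that affect the cylinder process or a barrier. Consider such a mark at~$x = (k, y)$ at time~$t$, and assume that~$\Gamma_{t-}$ contains only~1s. Only~$x$ can change type, and~$\Gamma_t \subset \Gamma_{t-} \cup \{x\}$. It therefore suffices to show that~$U \leq \rho$ at~$x$ whenever~$x \in \Gamma_t$. By symmetry, assume that~$y \geq (g - 1)/2$, which is at least two for large~$L$.

At the ends of its window, an upper barrier is at most~$g - 1$. By~\eqref{eq:barrier}, the highest upper barrier in column~$k$ can thus be taken from a window in which~$k$ is interior. Fix such a barrier, so that~$H_t (k) \geq y$. There are three cases.

\emph{Case 1:~$H_{t-} (k) > y$.} Then~$H_{t-} (k \pm 1) \geq y$, all four neighbors of~$x$ have type~1, and~$\rho = 1$.

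\emph{Case 2:~$H_{t-} (k) = y - 1$.} The barrier has risen, so the mark is not an error,~$U \leq p - 3 \ep$, and the increase was allowed, which means that~$H_{t-} (k \pm 1) \geq y - 1$. The site below~$x$ and its three other neighbors therefore have type~1, so~$W_1 \geq e^{\theta}$. The sites~$(k \pm 1, y)$ each have a~1 below them, so each contributes at most~$\ep$ to~$W_2$. The site above~$x$ contributes at most one. Hence
\begin{equation}
\label{eq:rho-bound}
\rho \geq \frac{e^{\theta}}{e^{\theta} + 1 + 2 \ep} \geq p - 3 \ep.
\end{equation}

\emph{Case 3:~$H_{t-} (k) = y$.} Again~$H_{t-} (k \pm 1) \geq y - 1$, so~\eqref{eq:rho-bound} holds. The barrier has not fallen, so the mark is not an error. If~$U \leq p$, then~$U \leq p - 3 \ep \leq \rho$. If~$U > p$, the attempted decrease was suppressed, so the barrier is at height~$y + 1$ in an adjacent column. The site above~$x$ then has a type~1 neighbor other than~$x$, which gives~$W_2 \leq 3 \ep$ and~$\rho \geq 1 - 3 \ep \geq U$.
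\end{proof}

By Lemma~\ref{lem:coupling},~$\mathcal{G} \subset E_1$, so~$P (E_1) \to 1$ as~$s \to 0$, uniformly in~$\ep_1 \leq 1$. Since~$K$ is fixed, for all small~$s$ we have~$P (E_1) \geq 1 - \gamma_K$, $T \geq T_K$ and~$g \leq T$. The block dimensions depend only on~$s$, and Proposition~\ref{prop:block} gives Theorem~\ref{th:axis}.

\end{document}
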